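# Pleats and Mirrors: Nested Reflections and the Sharp Folding Complexity of a Paper Strip

Claude

*Autonomous unpublished manuscript*

## Abstract

The folding complexity of a mountain-valley pattern is the least number of simple folds that leave this pattern on a strip of paper, when unfolding is free. Cardinal et al. showed that a pleat with $n$ creases has folding complexity between $\Omega(\log^2 n/\log\log n)$ and $O(\log^2 n)$. We close this gap and find the leading constant: the answer is $(\frac12+o(1))\log_2^2 n$. The upper bound only folds all layers at once and undoes folds in reverse order. The lower bound also allows folding some of the layers and unfolding in any order. Both proofs treat a folded strip as a nested absolute value function and follow its reflection symmetries. We also show that, with reverse unfolding, the hardest patterns of length $n$ need $(1+o(1))\,n/\log_2 n$ folds.

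## 1 Introduction

A pleat is a row of equally spaced creases that alternate between mountain and valley. Making its $n$ creases one at a time takes $n$ folds. Folding a stack of layers makes many creases at once, but about half of them point the wrong way and must be corrected later. Ito et al. (2009) asked how much can be saved:

> ***How many folds does it take to pleat a strip of paper?***

**We prove that $(\frac12+o(1))\log_2^2 n$ folds are necessary and sufficient.**

Our starting point is an observation about neural networks. Folding all layers of a strip at a point $b$ acts on positions as $x\mapsto|x-b|$, up to an isometry. After $L$ such folds, the point $x$ lies at

$$f(x)=\Big|\cdots\big|\,|x-b_1|-b_2\big|\cdots-b_L\Big|. \tag{1}$$

This is a feature of the deep narrow networks of Zeger & Pilanci (2024). They show that its breakpoints are reflections of reflections, so that each layer adds a level of mirror symmetry. On paper, the breakpoints are the creases.

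We use these symmetries in two ways. For the lower bound, we show that $t$ consecutive folds can break the symmetry of a stack in only about $2^t$ places, however thick the stack is. For the upper bound, we choose the biases in (1) so that every iterated reflection nearly preserves an irrational phase, up to sign.

**Significance:** Each doubling of the number $F$ of finished creases costs about $\log_2F$ new folds. Earlier folds cannot be reused to reduce this cost, and a single construction attains it at every scale.

### 1.1 Related Work

Arkin et al. (2004) introduced the all-layers and some-layers models of simple folding. Ito et al. (2009) posed the pleat folding problem. The best bounds known to us are those of Cardinal et al. (2011), recalled in Section 3; see also Uehara (2020). To our knowledge, their $\log\log n$ gap has remained open.

The description of network layers as folds appears in Montúfar et al. (2014). The multilevel symmetry viewpoint comes from Zeger & Pilanci (2024), who do not consider paper folding.

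Several of our tools have earlier sources. The balance between mountains and valleys in a single fold already underlies the lower bound of Cardinal et al. Appendix B uses the induction of Rauzy (1979), in the form with reflections due to Danthony & Nogueira (1990). Counting its steps by phases and spirals follows ideas of Agol et al. (2006) and Erickson & Nayyeri (2013). For arbitrary patterns we group identical columns of a table, an idea that goes back to Lupanov (1956).

### 1.2 Contributions

- Pleats require $\frac12\log^2n-O(\log n\log\log n)$ folds, even with some-layers folds and arbitrary free unfolding (Theorem 4.1).
- Pleats can be made with $\frac12\log^2n+O(\log^{3/2}n)$ all-layers folds (Theorem 4.3).
- Every pattern can be made with $(1+o(1))\,n/\log n$ all-layers folds, which matches the counting bound (Theorem 4.5).

### 1.3 Notation

Logarithms have base 2, and $\log^+x=\max(0,\log x)$. The distance from $x$ to the nearest integer is $\|x\|$. Implied constants are absolute, and $n$ is assumed large.

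## 2 Background: Simple Folds

The strip is $[0,n+1]$. Its *cells* are the intervals $[i,i+1]$, and its *joints* are the points $1,\dots,n$.

A *state* consists of a position map and a layer order. The position map $f:[0,n+1]\to\mathbb R$ is continuous, is integer at integers, and has slope $\pm1$ on each cell. The slope is the *orientation* of the cell, and $+1$ means face up. The cells over each unit interval are linearly ordered and form a *stack*. A joint is a *crease* if the slope changes there, and is *straight* otherwise. A *face* is a maximal interval of the strip with no crease in its interior. All joints at one position have the same parity.

The paper does not cross itself. At an integer position $p$, place the cells of the two adjacent stacks around a circle, going up the left stack and down the right one. Each joint at $p$ is a chord between two cells, and these chords must not cross (cf. Eppstein, 2023). A state can therefore be drawn as a simple plane curve with its cells horizontal and in stack order.

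A *move* is given by an integer $p$ and a set $S$ of cells with three properties.

1. All cells of $S$ lie on the same side of $p$.
2. $S$ is a top part of every stack, or a bottom part of every stack. These parts may be empty.
3. The joints between $S$ and its complement all lie at $p$. They form the *hinge*, which is nonempty.

The move rotates $S$ about $p$ by a half turn. Thus $S$ is reflected, its order is reversed, and it lands on top or at the bottom, respectively. This preserves the non-crossing condition, and the reverse of a move is a move.

A move is a *fold* if all its hinge joints were straight, and an *unfolding* if all were creases. Unfoldings are free. Every other move is *charged*.

When a straight joint becomes a crease, it receives a *label*. A move over the top gives valley to face-up joints and mountain to face-down joints. A move under the bottom does the opposite. A joint keeps its label until it is creased again.

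The standard models combine one of two kinds of fold with one of three unfolding rules. An *all-layers* fold moves every cell on one side of $p$, while a *some-layers* fold is any fold. The *all-unfold* rule only permits returning to the flat strip. The *reverse-unfold* rule permits undoing the latest fold not yet undone. The *general-unfold* rule permits any unfolding.

The *folding complexity* of a pattern of $n$ labels is the least number of folds that produce it from the flat, unlabeled strip. A *pleat* is an alternating pattern, and a *uniform* pattern is constant. In both, the target label of a joint depends only on its parity.

## 3 Prior work on folding complexity

The following results are stated for comparison. Our proofs do not depend on them.

**Theorem 3.1** (Cardinal et al., 2011). *Pleats and uniform patterns of length $n$ have folding complexity $O(\log^2n)$ and $\Omega(\log^2n/\log\log n)$.*

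**Theorem 3.2** (Cardinal et al., 2011). *For every $\varepsilon>0$ and large $n$, every pattern of length $n$ can be made with $(4+\varepsilon)\,n/\log n$ folds. Almost all patterns require $(1-o(1))\,n/\log n$ folds.*

Both statements may be read in the model with all-layers folds and reverse unfolding.

## 4 Main Results

We close the gaps in both theorems. The proofs are in the appendices.

### 4.1 Pleats

**Theorem 4.1.** *Suppose that a sequence of moves produces a pleat or a uniform pattern of length $n$. However many unfoldings it contains, the number $k$ of charged moves satisfies*

$$k\ge\tfrac12\log^2n-O(\log n\log\log n).$$

Theorem 4.1 covers all six standard models. It also covers moves that open some creases while making others. Its main ingredient extends the balance of a single fold to many consecutive folds. Call a label *right* if it agrees with the target, and *wrong* otherwise.

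**Lemma 4.2** (Multilevel balance). *In the setting of Theorem 4.1, take any $t$ consecutive charged moves. Give each joint that they crease the last label that they assign to it. The numbers of right and wrong labels differ by at most $Q\,2^t$, where $Q=O(k^9\log n)$.*

The bound does not involve the number of layers being folded. The next result shows that the resulting lower bound is sharp.

**Theorem 4.3.** *Pleats and uniform patterns of length $n$ can be made with*

$$\tfrac12\log^2n+O(\log^{3/2}n)$$

*all-layers folds under the reverse-unfold rule. Under the all-unfold rule, $O(\log^2n)$ all-layers folds suffice.*

**Corollary 4.4.** *The folding complexity of a pleat is $\Theta(\log^2n)$ in all six models. It is $(\frac12+o(1))\log^2n$ in the four models with reverse or general unfolding.*

**Interpretation:** The construction gives joint $x$ the phase $\alpha x-\theta$ modulo 1, where $\alpha=(\sqrt5-1)/2$. It keeps the phases of all wrong joints in one arc. Folding near phase zero lays one half of this arc face up against the other half face down. A few more folds correct one half, and the process repeats.

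**Extra paper:** A sequence of moves restricts to any part of the strip, and unfoldings restrict to unfoldings or to moves that change no joint. Hence Theorem 4.1 also applies when the pleat is only part of a longer pattern.

**Charging for unfolding:** The construction undoes each fold at most once. The complexity therefore remains $\Theta(\log^2n)$ if unfoldings are counted too.

### 4.2 Arbitrary patterns

**Theorem 4.5.** *Under the reverse-unfold rule, with either kind of fold, the maximum folding complexity of a pattern of length $n$ is*

$$\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{n}{\log n}.$$

*The same estimate holds for all but $o(2^n)$ patterns.*

The new part is the upper bound. It reserves a small fraction of the strip for all the face-down layers. One fold can then write an arbitrary column of almost $\log n$ labels.

## 5 Numerical Example

We illustrate the phase symmetry with a small calculation. Take $n=20$ and $\varphi(x)=\alpha(x-13)$ modulo 1. Fold the right part of the strip over at $13$, where $\varphi=0$. Then fold the left part over at $5$, where $\varphi\approx0.06$. The table lists the joints over each position, with their phases.

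| Position | Face up | Face down |
|---|---|---|
| 6 | 6 (−0.33) | **4** (0.44), **20** (0.33) |
| 7 | **7** (0.29) | 3 (−0.18), 19 (−0.29) |
| 8 | 8 (−0.09) | **2** (0.20), **18** (0.09) |
| 9 | 9 (−0.47) | **1** (−0.42), **17** (0.47) |
| 10 | **10** (0.15) | 16 (−0.15) |
| 11 | 11 (−0.24) | **15** (0.24) |
| 12 | **12** (0.38) | 14 (−0.38) |

In each row, opposite orientations have opposite phases modulo 1, up to an error below $0.12$. One fold per row gives the bold joints their right labels. They include every straight joint of positive phase.

## 6 Conclusion

Nested reflections determine the cost of pleating a strip, including its leading constant. Two cases are not settled here: the leading constant for pleats under the all-unfold rule, and the worst case over all patterns under the general-unfold rule.

# Appendix

## A Layers that move together

In Appendices A–C we fix a sequence of moves that starts from the flat strip and has $k\ge1$ charged moves. All states belong to this sequence. A *block* is a set of consecutive cells of one stack.

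Two creases are *nested* if they lie at the same end of the same stack and the cells of one lie between the cells of the other. A *tip* is a crease with no crease nested inside it.

**Lemma A.1.** *If two nested creases are outside the hinge of a move, their four cells all move or all stay. Every state has at most $k$ tips.*

*Proof.* The two cells of each crease behave alike. Since the moving cells form a top or bottom part of the stack, they cannot include just one of two nested pairs.

Each crease made by a given move joins a moved cell to a stationary cell of the same stack. The moved cells all lie above the stationary ones, or all below. Since chords do not cross, these creases are pairwise nested. By the first claim, any two remain nested until one is opened. So each charged move accounts for at most one tip. ∎

A *contact* is a block of two cells. It has a left end and a right end. An end is *regular* if the two cells continue along the strip, at that end, into two further cells that again form a contact. Otherwise it is *singular*. A regular end is *straight* if the next contact lies in the adjacent stack. If it lies in the same stack, the end is a *turn*, and it consists of two nested creases.

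**Lemma A.2.** *Every state has $O(k)$ singular ends.*

*Proof.* If a position $p$ carries no crease and no endpoint of the strip, its chords match the two stacks in order. All ends at $p$ are then regular. Every crease is a tip or contains one, so there are at most $k+2$ other positions.

Consider one of them, with $k_p$ tips. On its circle, mark the top and bottom points between the two stacks. Also mark the unmatched cells, of which there are at most two. The chords cut the disc into regions, and these form a tree whose edges are the chords.

A leaf of this tree is the inside of a tip or contains the top or bottom mark. There are thus at most $k_p+2$ leaves, and the regions of degree other than two have total degree $O(k_p+1)$.

Each end of a contact is an arc between successive cells on the circle. A region of degree $r$ has at most $r+2$ such arcs. An unmarked region of degree two has two arcs, and both are regular ends. Hence $p$ has $O(k_p+1)$ singular ends. Now sum over $p$. ∎

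A *corridor* is a maximal sequence of contacts joined by straight ends. Its upper cells lie in one face, and so do its lower cells. A corridor and its contacts are *sealed* if both extreme ends of the corridor are turns. An unsealed corridor has a singular end, so every state has $O(k)$ unsealed corridors.

A move *separates* a contact if it moves exactly one of its cells. A contact that is not separated remains a contact.

**Lemma A.3.** *No move separates a sealed contact. After a fold, a sealed contact is still sealed.*

*Proof.* Let the move be at $p$. Consider the part of the corridor on the moving side of $p$, if there is one. Its end farthest from $p$ is a turn outside the hinge. By Lemma A.1, the two cells of the corridor there both move or both stay. This extends along the two faces as far as $p$. So that part of the corridor moves entirely or stays entirely.

If the move is a fold, no existing crease is in the hinge, so turns remain turns by Lemma A.1. The straight ends of the corridor remain straight, except that one at $p$ may become a turn. The result is one or two sealed corridors. ∎

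We now choose a state and run the sequence backward from it. The chosen state is *checkpoint* $0$. The state reached just after reversing the $j$-th charged move encountered is checkpoint $j$. The last checkpoint is the flat strip and has index at most $k$.

A reversed unfolding is a fold. So one checkpoint leads to the next through some folds followed by one further move. By Lemma A.3, a contact that is sealed at one checkpoint is not separated on the way to the next.

Say that a contact of checkpoint $0$ is *released* at the first checkpoint where it is unsealed. Up to and including that checkpoint, it has never been separated. Every contact is eventually released, because the flat strip has no contacts.

**Lemma A.4** (Splitting). *A stack of checkpoint $0$ can be divided into $O(k2^t)$ blocks, each of which moves as a unit up to checkpoint $t$.*

*Proof.* Mark the cells of the stack. At checkpoint $0$, each face has at most one marked cell. Folds only subdivide faces. After any other move, a face consists of pieces of at most two old faces, since it passes the hinge position at most once. So at checkpoint $j$ each face has at most $2^j$ marked cells.

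Each of the $O(k)$ unsealed corridors at checkpoint $j$ therefore contains at most $2^j$ contacts of the original stack. Summing over $j<t$ shows that $O(k2^t)$ of these contacts are released before checkpoint $t$. Divide the stack at those contacts. ∎

## B Balance within a stack

A block can have many more face-up than face-down cells, as happens in a spiral. We first show that free unfolding cannot produce long spirals. We then show that every block is nearly balanced.

**Lemma B.1** (Spirals). *Let $s\ge1$, and let $c_0,\dots,c_{\lambda+s-1}$ be a block listed in stack order. Suppose that for $s\le j<\lambda$, the nearest cells of the block on the two sides of $c_j$ along the strip are $c_{j-s}$ and $c_{j+s}$. Then $\lambda=O(k^3s)$.*

*Proof.* Run the sequence backward from this state. Give the contact $\{c_j,c_{j+1}\}$ the index $j$. Call $j$ a *seed* if $s\le j<\lambda$ and no contact with index within distance $s$ of $j$ is released at an earlier checkpoint than $j$.

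When a seed $j$ is released, none of the contacts between $c_{j-s}$ and $c_{j+s}$ has been separated. So $c_{j-s}$, $c_j$ and $c_{j+s}$ lie in one stack, and hence in different faces. By hypothesis, the face of $c_j$ then contains no other cell of the block. Thus the corridor of contact $j$ contains no other contact of the block. This corridor is unsealed. It follows that there are $O(k)$ seeds per checkpoint, and $O(k^2)$ in total.

From an index in $[s,\lambda)$ that is not a seed, we can step a distance at most $s$ to a contact released earlier. After at most $k$ steps, we reach a seed or leave $[s,\lambda)$. Hence $[s,\lambda)$ is covered by $O(k^2)$ intervals of length $2ks+1$. ∎

**Lemma B.2.** *In every state, the orientations in any block have sum $O(k^6\log n)$ in absolute value.*

*Proof.* Fix a stack, and let $h(c)$ be the sum of the orientations below its cell $c$. It suffices to bound $\max h-\min h$. We remove cells from the top of the stack in steps, keeping the state fixed. Let $I$ be the bottom part that remains.

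**Consecutive visits.** Suppose that $c$ and $c'$ are consecutive visits of the strip to $I$. We claim that

$$|h(c)-h(c')|\le3. \tag{2}$$

In the drawing of the state, join the midpoints of $c$ and $c'$ by a vertical segment. Together with the part of the strip between these midpoints, it forms a simple closed curve. The two remaining parts of the strip cross this curve only on the segment. By the Jordan curve theorem, the crossings of each part alternate in direction. So the orientations strictly between $c$ and $c'$ have sum at most $2$ in absolute value, which gives (2).

**Bands.** Give each cell of $I$ a left and a right *port*. Leaving $I$ through a port and following the strip, we next enter $I$ through another port. This pairs all ports except the two that lead to the endpoints of the strip. Pair those two artificially.

A *band* of width $\lambda$ is a set of $\lambda$ pairs whose ports form two disjoint runs. Each run consists of $\lambda$ consecutive ports on one side. In a *translation* band, the runs are on opposite sides and are matched in the same order. In a *reflection* band, they are on the same side and are matched in reverse order. The artificial pair will always be a band by itself.

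When $I$ is the whole stack, the pairs can be divided into $d=O(k)$ bands. To see this, start at an end of a contact of the stack and follow regular ends from contact to contact. We either return to the stack or reach a singular end. The walk can be retraced, so different starting ends reach different singular ends. By Lemma A.2, all but $O(k)$ walks return.

A returning walk comes back on the same side after an odd number of turns. It therefore matches two consecutive ports with two consecutive ports in reverse order. Cut the two columns of ports at the $O(k)$ exceptional places. The pairing then maps runs onto runs. Halving any run that is mapped onto itself gives the bands.

**One step.** If the two top ports belong to the same band, they are paired with each other, so $|I|=1$ and we stop. Otherwise they belong to bands $a\ne b$ with widths $\lambda_a\ge\lambda_b$. Call $a$ the *winner* and $b$ the *loser*. In a tie, keep the previous winner if it is still present. Remove the top $\lambda_b$ cells from $I$.

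The ports of these cells lie in the top runs of $a$ and $b$, so all their partners belong to remaining cells. Band $b$ is joined to $\lambda_b$ pairs of $a$. The result is a band of width $\lambda_b$, which we still call $b$. Band $a$ now has width $\lambda_a-\lambda_b$, and it disappears if this is zero. The other bands are unchanged.

Each removed cell is linked to a remaining cell by a pair that is not artificial. By (2), a step reduces $\max_Ih-\min_Ih$ by at most $6$. It remains to count the steps.

**Length of a phase.** A *phase* is a maximal sequence of steps with the same winner $a$. Assume that its top run is on the left. If $a$ is a reflection band, each step reduces the number of runs on the right. The phase then has at most $2d$ steps.

If $a$ is a translation band, let $s\ge1$ be the number of ports above its right run. A step removes the top right run and creates a run of the same width just above what remains of the right run of $a$. Thus $s$ stays fixed, and the runs above $a$ rotate cyclically. Every $2d$ steps reduce $\lambda_a$ by at least $s$. The top $\lambda_a+s$ cells of $I$ satisfy Lemma B.1, so $\lambda_a/s=O(k^3)$. In both cases, the phase has $O(k^4)$ steps.

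**Number of phases.** Let $\mu_j$ be the width of the winner at the end of phase $j$. Call a phase *halving* if it reduces the width of its winner by at least half. Widths never increase, so there are $O(d\log n)$ halving phases.

If $\mu_j>0$, the winner of phase $j$ is the first loser of phase $j+1$. The next winner thus starts with width at least $\mu_j+\mu_{j+1}$. Unless phase $j+1$ is halving, it follows that $\mu_{j+1}>\mu_j$.

Along consecutive phases that are not halving, the $\mu_j$ are therefore positive and strictly increasing. Their winners are distinct, so there are at most $d$ such phases in a row. This gives $O(d^2\log n)$ phases and $O(k^6\log n)$ steps. ∎

## C The lower bound

*Proof of Lemma 4.2.* Number the $t$ charged moves in time order. Let $\sigma_j$ be the state just before move $j$, let $p_j$ be its position, and let $A_j$ be the set of joints that it creases.

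The straight joints at $p_j$ are ordered by height, and $A_j$ is a top or bottom part of this order. Consider their cells on the moving side. Any cells between two successive ones are paired with each other by creases at $p_j$, or contain an endpoint of the strip. Each nonempty gap therefore contains a tip or an endpoint. By Lemma A.1, these cells of $A_j$ form at most $k+3$ blocks.

Let $i<j$. Going backward from $\sigma_j$, the state $\sigma_i$ is checkpoint $j-i$. By Lemma A.4, in $\sigma_i$ the set $A_j$ is a union of $O(k2^t)$ sets, each consisting of the joints at one end of a block. Each such set meets the straight joints at $p_i$ in an interval of their height order. Consequently

$$A_i\setminus\bigcup_{j>i}A_j \tag{3}$$

is a union of $O(tk2^t)$ disjoint intervals of that order.

The sum of orientations over one interval differs by at most $2$ from the sum over the block that it spans. Indeed, the two cells of each intervening crease cancel, and the strip has only two endpoints. By Lemma B.2, the sum is $O(k^6\log n)$ in absolute value.

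All joints of $A_i$ have the same parity, and hence the same target label. So move $i$ gives the right label to those of one orientation and the wrong label to the others. On the set (3), the numbers of right and wrong labels therefore differ by $O(tk^72^t\log n)$. Sum over $i$ and use $t\le k$. ∎

*Proof of Theorem 4.1.* Let $F(m)$ be the number of distinct joints creased by the last $m$ charged moves. Apply Lemma 4.2 to the $t$ charged moves just before these.

Every joint that the $t$ moves leave with a wrong label must be creased again. There are thus at most $F(m)$ such joints, and all are already counted in $F(m)$. By the lemma, the $t$ moves leave right labels on at most $F(m)+Q2^t$ joints. Hence

$$F(m+t)\le2F(m)+Q2^t. \tag{4}$$

Start from $F(0)=0$ and apply (4) with $t=1,2,3,\dots$, shortening the last group if necessary. After $j$ groups, induction gives $F\le Qj2^j$. At most $J=\lceil\sqrt{2k}\,\rceil$ groups cover all charged moves. Every joint must be creased, so

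$$n\le QJ2^J.$$

We may assume $k\le\log^2n$. Then $\log(QJ)=O(\log\log n)$, and so $\sqrt{2k}\ge\log n-O(\log\log n)$. Squaring proves the theorem. ∎

## D Constructions

Let $\alpha=(\sqrt5-1)/2$. We need two standard facts.

**Lemma D.1.** *(a) For every integer $q\ge1$, we have $\|q\alpha\|\ge1/(3q)$. (b) For every real $\theta$, each closed interval of length $H\ge1$ contains an integer $y$ with $\|\alpha y-\theta\|\le3/H$.*

*Proof.* (a) Let $p$ be the integer nearest to $q\alpha$, and put $\alpha'=\alpha-\sqrt5$. The product $(p-q\alpha)(p-q\alpha')=p^2+pq-q^2$ is a nonzero integer. Also $|p-q\alpha'|\le\sqrt5\,q+\frac12\le3q$.

(b) Choose a Fibonacci number $q\in(H/2,H]$ and a reduced fraction $p/q$ with $|\alpha-p/q|<q^{-2}$. The interval contains $q$ consecutive integers. Modulo 1, their multiples of $\alpha$ lie within $1/q$ of $q$ equally spaced points, one near each. So one of them is within $3/(2q)\le3/H$ of $\theta$. ∎

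**Lemma D.2** (One round). *Let the target be a pleat or a uniform pattern, and let $0<\varepsilon\le\frac16$ and $0<\delta\le\frac12$. Suppose that the strip is flat, and that every joint $x$ has the right label unless $\alpha x$ lies in a given closed arc of length $2\delta$ modulo 1. Using*

$$\log^+(n\delta)+O(1/\varepsilon)$$

*all-layers folds and reverse unfolding, we can reach the same situation with an arc of length $(1+3\varepsilon)\delta$.*

*Proof.* Let $\theta$ be the center of the arc. For every integer $y$, let $\varphi(y)\in(-\frac12,\frac12]$ represent $\alpha y-\theta$ modulo 1. Start from $f(x)=x$, and put $\Lambda=90/(\varepsilon\delta)$.

**Alignment.** While the folded strip has length $\ell>\Lambda$, apply Lemma D.1(b) to the interval of length $\frac12\sqrt{\ell\Lambda}$ centered at its midpoint. Fold all layers at the resulting integer $y$, which satisfies $|\varphi(y)|\le6/\sqrt{\ell\Lambda}$. The new length is

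$$\ell'\le\tfrac12\ell+\tfrac14\sqrt{\ell\Lambda}\le\tfrac34\ell.$$

With $r=\sqrt{\ell/\Lambda}$, this gives $r'\le(r+\frac14)/\sqrt2$, and hence $r'-\frac23\le(r-\frac23)/\sqrt2$. The alignment therefore ends after at most $\log^+(n\delta)+O(1)$ folds. Summing backward from the last of these folds $y_1,y_2,\dots$, we get

$$2\sum_i|\varphi(y_i)|\le\frac{12}{\Lambda}\sum_{j\ge0}\Big(\frac34\Big)^{j/2}\le\frac{90}{\Lambda}=\varepsilon\delta.$$

Reflection about $y$ satisfies $\varphi(2y-z)\equiv2\varphi(y)-\varphi(z)$ modulo 1. By induction over the folds, every straight joint $x$ of orientation $o(x)$ satisfies

$$\|\varphi(f(x))-o(x)\varphi(x)\|\le\varepsilon\delta. \tag{5}$$

The same induction shows that every joint creased during the alignment has $|\varphi(x)|\le\varepsilon\delta$.

**Correction.** Consider the interior integer positions $y$ of the folded strip with $|\varphi(y)|\le(1+\varepsilon)\delta$. By Lemma D.1(a), their phases are at least $1/(3\Lambda)$ apart. There are thus $O(\delta\Lambda)=O(1/\varepsilon)$ such positions.

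At each one, fold all layers and undo the fold. Choose the direction that gives the right label to the joints of orientation $\operatorname{sign}\varphi(y)$, with $\operatorname{sign}0=1$. This is possible because all joints at $y$ have the same target label. Finally, undo the alignment.

Let $B$ be the arc $[-(1+2\varepsilon)\delta,\ \varepsilon\delta]$ modulo 1. If a correction gives $x$ a wrong label, then $o(x)=-\operatorname{sign}\varphi(y)$. By (5), $\varphi(x)$ is within $\varepsilon\delta$ of $-|\varphi(y)|$ modulo 1, so it lies in $B$. The joints creased during the alignment also have phases in $B$.

Now take a joint $x$ whose phase is outside $B$. It has received no wrong label in this round. If $|\varphi(x)|>\delta$, it was already right. Otherwise it was straight after the alignment, and (5) shows that a correction creased it. In both cases it is now right. The arc $B$ has length $(1+3\varepsilon)\delta$. ∎

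*Proof of Theorem 4.3.* Put $\gamma=1-\log(1+3\varepsilon)$. The hypothesis of Lemma D.2 is vacuous for $\delta=\frac12$. After $j$ rounds it holds with $\delta=2^{-1-\gamma j}$. After $O(\log n)$ rounds we have $\delta\le1/n$. By Lemma D.1(a), at most seven joints then remain in the arc, and we crease them individually. The number of folds is at most

$$\sum_{j\ge0}\max(0,\log n-\gamma j)+O\Big(\frac{\log n}{\varepsilon}\Big)\le\frac{\log^2n}{2\gamma}+O\Big(\frac{\log n}{\varepsilon}\Big).$$

Since $\gamma=1-O(\varepsilon)$, the choice $\varepsilon=(\log n)^{-1/2}$ gives the first claim.

Under the all-unfold rule, take $\varepsilon=\frac16$ and repeat the alignment before each of the $O(1)$ corrections in a round. Repeating it only creases joints with phases in $B$. Each round then costs $O(\log n)$ folds. ∎

For the last theorem, let $w$ be a positive even integer. A *window* is a part $[iw,(i+1)w]$ of the strip, where $i$ is an integer.

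**Lemma D.3.** *Let $W_1,\dots,W_r$ be windows in increasing order, no two adjacent. Using $O(n/w)$ all-layers folds, we can place them over a common interval $D$ with orientations $+1,-1,+1,\dots$, and with no other paper over the interior of $D$. Only joints at multiples of $w/2$ are creased.*

*Proof.* Keep $D=W_1$ fixed. At stage $i$ we maintain three properties:

- Exactly $W_1,\dots,W_i$ lie over the interior of $D$.
- The tail of the strip after $W_i$ continues straight out of $D$.
- On the side of the tail, the other paper extends at most $w/2$ beyond $D$.

These hold for $i=1$. To advance, first shorten the side opposite the tail. While paper extends more than $w/2$ beyond $D$ on that side, fold it inward at the outermost multiple of $w/2$ interior to the folded strip. The flap has length at most $w/2$, so it does not enter the interior of $D$.

Next, fold the tail back at the midpoint between $W_i$ and $W_{i+1}$. This point is at least $w/2$ from $D$, so only the tail extends beyond it. The fold lays $W_{i+1}$ over $D$ with the opposite orientation, and the three properties hold again.

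All folds are at multiples of $w/2$, and their reflections preserve these multiples. Each fold creases a new such joint, so there are $O(n/w)$ folds. ∎

*Proof of Theorem 4.5.* Put

$$T=\lfloor\log n-7\log\log n\rfloor,\qquad G=\lceil\log^2n\rceil,\qquad w=2\Big\lfloor\frac{n}{2TG}\Big\rfloor.$$

Divide the strip into $T$ sections of $G$ windows each, leaving $O(TG)$ cells at the end. Reserve the first three windows of each section, and call the second one its *spare*. Begin by labeling every joint valley, using Theorem 4.3.

For $4\le g\le G$ and $0<y<w$, the *column* $(g,y)$ consists of the $T$ joints at offset $y$ in the $g$-th window of each section. Its *type* is the set of sections in which the target label of that joint is mountain.

For each $g$ and each nonempty set $P$ of sections, list the $g$-th windows of the sections in $P$. Between two successive ones, insert the spare of the later section. Align this list by Lemma D.3. The $g$-th windows are then face up with equal offsets aligned, and the spares are face down.

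For every column $(g,y)$ of type $P$, fold at offset $y$ so that face-up joints become mountains, and undo the fold. Then undo the alignment. After all $g$ and $P$ have been treated, crease individually the reserved joints, the multiples of $w/2$, and the leftover joints. Every label is now right.

The columns cost at most $Gw\le n/T$ folds. The alignments cost $O(G\cdot2^T\cdot TG)=O(n/\log^2n)$. The initial labeling and the final repairs cost $O(\log^2n+Tw+TG)=O(n/\log^2n)$. This proves the upper bound.

The lower bound is the counting argument of Cardinal et al. (2011). A fold is determined by its side, its direction and the deepest joint of its hinge, so each state admits at most $4n$ folds. With at most $k$ folds, there are fewer than $2\cdot4^k$ ways to interleave folding and undoing. Hence at most $2(16n)^k$ patterns have complexity at most $k$. For $k=\lfloor(n-\log n)/(4+\log n)\rfloor$, this number is $o(2^n)$. ∎
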